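# The Maximum Eigenvalue Distribution Determines Almost Every Complex Correlated Non-Central Wishart Law up to Rotation and Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $W=X^HX$, where $X$ is an $n\times m$ ($n\ge m$) complex Gaussian matrix with mean $\Upsilon$ and independent rows of covariance $\Sigma$. We ask how much of the pair $(\Sigma,\Upsilon^H\Upsilon)$ can be recovered from the cumulative distribution function (c.d.f.) of the maximum eigenvalue of $W$. This c.d.f. always determines $m$, $n$ and the eigenvalues of $\Sigma$. If the eigenvalues of $\Sigma^{-1}$ have distinct subset sums, it also determines every principal minor of $\Upsilon^H\Upsilon$ in the eigenbasis of $\Sigma$. For almost all parameters it therefore determines the pair up to a simultaneous unitary rotation and transposition. Among means of rank at most one, the same conclusion holds for every $\Sigma$. We also prove generic identifiability for gamma-Wishart matrices with integer shape $\alpha>n$, and show that exceptions occur in that class. The proofs rest on a new matrix integral, valid in every dimension, which splits the c.d.f. into finitely many exponentials with slowly growing coefficients.

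## 1. Introduction

Correlated complex non-central Wishart matrices are basic objects in multivariate statistics [13] and in the study of multiple-input multiple-output (MIMO) channels. In the channel setting, $\Sigma$ describes the antenna correlation, $\Upsilon$ describes the line-of-sight component, and the maximum eigenvalue is the gain of optimal beamforming [14]. Shadowing of the line of sight, as on satellite links, leads to the gamma-Wishart matrices [1, 19].

The extreme eigenvalue distributions are well understood for correlated central and for uncorrelated non-central matrices (see [8, 14]). Dharmawansa and McKay [6] treated correlation and non-centrality together. They obtained the minimum eigenvalue c.d.f. in several cases, and the maximum eigenvalue c.d.f. for $m=2$ with a rank-one mean or an integer gamma parameter. Their first theorem has a curious consequence. When $n=m$ and $\Upsilon$ has rank one, the law of the minimum eigenvalue depends on the parameters through only three traces, however large $m$ is.

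We ask whether the maximum eigenvalue loses information in the same way. Rotating or transposing both $\Sigma$ and $\Upsilon^H\Upsilon$ does not affect the eigenvalues. Once these symmetries are removed, $m^2+1$ real parameters remain, most of which describe how the two eigenbases lie relative to each other. Can they be read from one univariate distribution?

Identifying parameters from the law of a maximum or minimum of random variables is a classical problem [2, 3]. For random matrices, Rao et al. [20] infer covariance eigenvalues from moments of the whole spectrum. Hayase [11] proves that the free deterministic equivalent of the spectral distribution identifies the spectrum of the parameter matrix, in compound Wishart and white signal-plus-noise models. These works use all the eigenvalues, and involve no relative orientation of two unknown matrices. We are not aware of an earlier treatment of the present question.

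In this paper we show that the maximum eigenvalue generically loses nothing beyond the two symmetries.

- For all parameters, its c.d.f. determines $m$, $n$ and the eigenvalues of $\Sigma$. The reason is that the residues of its Laplace transform are integers which do not depend on the mean (Theorem 3).
- If the eigenvalues of $\Sigma^{-1}$ have distinct subset sums, it determines all principal minors of $\Upsilon^H\Upsilon$ in the eigenbasis of $\Sigma$. Under an explicit generic condition on the mean, automatic for $m\le3$, it then determines the parameters (Theorem 4).
- Among means of rank at most one, the setting of [6], neither condition is needed (Theorem 5).
- For gamma-Wishart matrices with integer $\alpha>n$, an analogue of Theorem 4 holds, and its generic condition cannot be dropped (Theorem 6 and Corollary 1).

Our main tool is a block form of the triangular integral formula of Eynard and Prats Ferrer [7]. Theirs is a formula for polynomial integrands over the unitary group. The block form converges for the non-polynomial Wishart integrand, and it gives the growth of each exponentially small term of the c.d.f. separately. To pass from principal minors to matrices we use a theorem of Hartfiel and Loewy [10, 18].

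## 2. Preliminaries and a New Matrix Integral

### 2.1. Preliminaries

We write $\operatorname{etr}=\exp\operatorname{tr}$ and $\nu=n-m\ge0$. The symbols $\Gamma_m$ and ${}_pF_q$ denote the complex multivariate gamma and hypergeometric functions [13]. For $K\subseteq\{1,\dots,m\}$, the complement is $J$, the sizes of $K$ and $J$ are $k$ and $l$, and $M_K$ is the principal submatrix of $M$. For numbers $a_1,\dots,a_m$ we put $a_K=\sum_{i\in K}a_i$. In estimates, $C$ is a constant that may change from line to line.

**Definition 1 (Non-central Wishart distribution).** Let $X\sim\mathcal{CN}_{n,m}(\Upsilon,I_n\otimes\Sigma)$ with $\Sigma>0$, and let $M=\Upsilon^H\Upsilon$. Then $W=X^HX$ is non-central Wishart with parameters $(\Sigma,M)$. Its density on $W>0$ is [13]
$$
c\,\operatorname{etr}(-AW)f(W),\qquad f(W)=(\det W)^{\nu}\varphi(BW),\tag{1}
$$
where
$$
A=\Sigma^{-1},\quad B=AMA,\quad \varphi={}_0F_1(n;\cdot),\quad c=\frac{\operatorname{etr}(-AM)(\det A)^n}{\Gamma_m(n)}.
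$$

**Definition 2 (Gamma-Wishart distribution).** Let $M$ in Definition 1 be central complex Wishart with $\alpha$ degrees of freedom and covariance $\Psi>0$. The resulting mixture is gamma-Wishart with shape $\alpha$ and parameters $(\Sigma,\Psi)$. In the notation of [6], $\Psi=\Omega^{-1}$. *Throughout, $p=\alpha-n$ is a positive integer.* By Kummer's relation [1, 6], the density is again (1), with
$$
A=(\Sigma+\Psi)^{-1},\quad B=\Sigma^{-1}-A=\Sigma^{-1}\Psi A>0,\quad \varphi(Z)={}_1F_1(-p;n;-Z),\quad c=\frac{(\det\Sigma)^p(\det A)^\alpha}{\Gamma_m(n)}.\tag{2}
$$
By its zonal series, this $\varphi$ is a symmetric polynomial of degree $p$ in each eigenvalue of $Z$. The coefficient of $(\det Z)^p$ is a number $w_m>0$ depending only on $m,n,p$.

**Definition 3.** Two parameter pairs are *equivalent* if one is obtained from the other by conjugating both matrices by one unitary matrix, and possibly transposing both. A matrix $A>0$ with eigenvalues $a_i$ is *non-resonant* if the $2^m$ sums $a_K$ are distinct. A matrix $M\ge0$ is *rigid* if at least one of the following holds:

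1. $m\le3$;
2. $\operatorname{rank}M\le1$;
3. $M$ is irreducible, and its $K\times J$ block has rank at least two whenever $k,l\ge2$.

Equivalent pairs give the same joint eigenvalue distribution. In particular, we may always take $A$ diagonal.

**Lemma 1.** *Let $M,M_*\ge0$ have equal corresponding principal minors, with $M$ rigid. Then $M_*=DMD^H$ or $M_*=DM^TD^H$ for a diagonal unitary $D$.*

*Proof.* See Appendix A. ∎

We need three further facts. First, if a complex $m\times m$ matrix $Z$ has eigenvalues $s_1^2,\dots,s_m^2$, then
$$
{}_0F_1(n;Z)=\int_{U(n)}\exp\Big(2\sum_{i=1}^m s_i\operatorname{Re}U_{ii}\Big)\,dU,\tag{3}
$$
where $dU$ is the Haar probability measure. This is in [13] for real $s_i$, and both sides are entire in the $s_i$.

Second, let $\Phi$ be a symmetric function of polynomial growth on $\mathbb R_+^m$. Let $Z+Z^H>0$, and let $Z$ have distinct eigenvalues $z_i$. Then
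$$
\int_{W>0}\Phi(\lambda(W))\operatorname{etr}(-ZW)\,dW=\pi^{m(m-1)/2}\int_{\mathbb R_+^m}\Phi(y)\,e^{-\sum z_iy_i}\prod_{i<j}\frac{y_i-y_j}{z_j-z_i}\,dy.\tag{4}
$$
For Hermitian $Z$ this is the Harish-Chandra–Itzykson–Zuber formula [12] combined with Weyl's integration formula. The general case follows by analytic continuation.

Third, let $\mathcal E$ be the class of entire functions with $|g(x)|\le Ce^{C\sqrt{|x|}}$. For $g\in\mathcal E$, Cauchy's estimate on the circle of radius $j^2$ gives $|g^{(j)}(0)|^{1/j}\to0$. Hence
$$
\int_0^\infty e^{-zx}e^{-sx}g(x)\,dx=\sum_{j\ge0}\frac{g^{(j)}(0)}{(z+s)^{j+1}}\tag{5}
$$
extends holomorphically to $z\ne-s$, with residue $g(0)$ at $-s$. Consequently, a finite sum $\sum_s e^{-sx}g_s(x)$ with distinct $s$ and $g_s\in\mathcal E$ determines every $g_s$.

### 2.2. A New Matrix Integral

Let $A=\operatorname{diag}(a_1,\dots,a_m)$, where the $a_i$ are distinct complex numbers with positive real parts. Fix $K$, and write matrices in blocks indexed by $K$ and $J$. Let $\zeta$ be a $k\times l$ matrix of independent standard complex Gaussians, and put
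$$
d_{ij}=a_j-a_i,\qquad \xi_{ji}=\overline{\zeta_{ij}}/d_{ij}\qquad(i\in K,\ j\in J).
$$
For square matrices $X,Y$ of orders $k,l$, and for $\varepsilon>0$, define
$$
\mathcal W(X,Y)=\begin{pmatrix}I&-\varepsilon\zeta\\0&I\end{pmatrix}\begin{pmatrix}X&0\\\varepsilon^{-1}\xi&Y\end{pmatrix}\begin{pmatrix}I&\varepsilon\zeta\\0&I\end{pmatrix}
=\begin{pmatrix}X-\zeta\xi&\varepsilon(X\zeta-\zeta\xi\zeta-\zeta Y)\\\varepsilon^{-1}\xi&Y+\xi\zeta\end{pmatrix}.\tag{6}
$$
Let $R(X,Y)=\prod_{i,j}(\lambda_i(X)-\lambda_j(Y))$, and set
$$
T_K(x)=\frac{\pi^{kl}}{\prod d_{ij}}\int_{X>0}\int_{Y>0}\operatorname{etr}(-A_KX)\operatorname{etr}(-A_JY)\,R(xI+X,Y)\,\mathbb E f\big(\mathcal W(xI+X,Y)\big)\,dY\,dX.\tag{7}
$$
Empty blocks are omitted, and empty products equal one.

Call an entire function $f$ of a complex matrix *admissible* if its homogeneous parts satisfy $\sum_N|f_N(W)|\le Ce^{C\|W\|^{1/2}}$. The function $f$ in (1) is admissible in both models: it is a polynomial in the second, and (3) gives the bound in the first.

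**Lemma 2.** *Let $f$ be admissible. Then $T_K$ does not depend on $\varepsilon$, is continuous in $(a,x)$, and lies in $\mathcal E$ with a constant that is locally uniform in $a$. Moreover,*
$$
T_K(0)=\int_{W>0}\operatorname{etr}(-AW)f(W)\,dW,
$$
*and for $x\ge0$ and $t\in\mathbb C$,*
$$
\int_{W>0}\prod_{i=1}^m\big(1-t\,\mathbf 1\{\lambda_i(W)>x\}\big)\operatorname{etr}(-AW)f(W)\,dW=\sum_K(-t)^ke^{-a_Kx}\,T_K(x).\tag{8}
$$

*Proof.* See Appendix B. ∎

The next lemma controls the integrand of (7) for large $x$. In it, $\zeta$ and $\xi$ are arbitrary matrices of the appropriate sizes.

**Lemma 3.** *Let $B\ge0$, let $\beta_1\ge\dots\ge\beta_k$ be the eigenvalues of $(B_K)^{1/2}$, and put $\beta_i=0$ for $i>k$. Given $X,Y>0$ and $x\ge1$, put $D=(xI+X)^{1/2}$ and $\rho^2=\operatorname{tr}X+\operatorname{tr}Y+\|\zeta\|^2+\|\xi\|^2$. Let $\mathcal W_x$ be either*
$$
\text{(a)}\quad\mathcal W(xI+X,Y)\text{ with }\varepsilon=x^{-1/2},\qquad\text{or}\qquad\text{(b)}\quad\begin{pmatrix}D^2&D\zeta\\\xi D&Y+\xi\zeta\end{pmatrix}.
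$$
*Then the eigenvalues of $B\mathcal W_x$ can be written as $(\sqrt x\beta_i+t_i)^2$, with*
$$
|t_i|\le C\big(\rho+\rho^2/\sqrt x\big).
$$
*If $B_K>0$, the following limits exist as $x\to\infty$, and are the same in cases (a) and (b):*

1. *$t_1+\dots+t_k$ tends to a linear form $\ell(\zeta,\xi)$ whose coefficients depend only on $B$ and $K$;*
2. *the multiset $\{t_i^2:i>k\}$ tends to a multiset of non-negative numbers depending only on $B$, $K$ and $Y$.*

*Proof.* See Appendix C. ∎

## 3. New Eigenvalue Distributions

In this section $A=\operatorname{diag}(a_1,\dots,a_m)$, with distinct positive $a_i$. Put $g_K=cT_K$, and let $N(x)$ be the number of eigenvalues exceeding $x$. In both models, Lemma 2 gives
$$
\mathbb E(1-t)^{N(x)}=\sum_K(-t)^ke^{-a_Kx}g_K(x),\qquad g_K\in\mathcal E,\qquad g_K(0)=1.\tag{9}
$$
This specifies the c.d.f. of every ordered eigenvalue. In particular,
$$
F_{\max}(x)=\sum_K(-1)^ke^{-a_Kx}g_K(x),\qquad F_{\min}(x)=1-\operatorname{etr}(-xA)\,g_{\{1,\dots,m\}}(x).\tag{10}
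$$
Thus $F_{\min}$ involves one of the functions $g_K$, whereas $F_{\max}$ involves all of them. We now find how each grows.

### 3.1. Correlated Non-Central Wishart Matrices

In the non-central model, the growth of $g_K$ is governed by the principal submatrix $B_K$.

**Theorem 1.** *Let $W$ be non-central Wishart with $\Sigma^{-1}=\operatorname{diag}(a_i)$, where the $a_i$ are distinct. For $K\ne\emptyset$, the ratio*
$$
\frac{g_K(x)}{x^{k(n-k)}\,{}_0F_1(n;xB_K)}\tag{11}
$$
*is bounded as $x\to\infty$, and has a non-zero limit if $B_K>0$. Consequently,*
$$
\limsup_{x\to\infty}\frac{\log|g_K(x)|}{2\sqrt x}\le\operatorname{tr}(B_K)^{1/2},\quad\text{with equality if }B_K>0.\tag{12}
$$

*Proof.* Take $\varepsilon=x^{-1/2}$ in (7). By (6), $\det\mathcal W_x=\det(xI+X)\det Y$. The factor
$$
x^{-k(n-k)}R(xI+X,Y)\det(xI+X)^\nu
$$
tends to one, and for $x\ge1$ it is bounded by a polynomial in $\rho$.

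Let $\mathbb P_x$ be the probability measure on $U(n)$ with density proportional to $\exp(2\sqrt x\sum_{i\le k}\beta_i\operatorname{Re}U_{ii})$. By (3) and Lemma 3,
$$
\frac{{}_0F_1(n;B\mathcal W_x)}{{}_0F_1(n;xB_K)}=\int\exp\Big(2\sum_{i=1}^m t_i\operatorname{Re}U_{ii}\Big)\,d\mathbb P_x(U).\tag{13}
$$
The modulus of (13) is at most $\exp(C\rho+C\rho^2/\sqrt x)$. The weight of $(X,Y,\zeta)$ in (7), including the Gaussian density, is $O(e^{-\delta\rho^2})$ for some $\delta>0$. So there is an integrable majorant for all large $x$, and (11) is bounded.

Now let $B_K>0$. Then $\mathbb P_x$ concentrates on the subgroup $I_k\oplus U(n-k)$, where its density is largest. It is also invariant under left multiplication by that subgroup. It therefore converges to the Haar measure of the subgroup.

Fix $(X,Y,\zeta)$, and pass to any subsequence along which the bounded numbers $t_i$ converge. By Lemma 3 and (3), the limit of (13) is $e^{2\ell(\zeta,\xi)}h(Y)$. Here $h(Y)\ge1$ is ${}_0F_1(n-k;\cdot)$ evaluated at the non-negative limits of the $t_i^2$, $i>k$. The limit does not depend on the subsequence. By dominated convergence, (11) tends to
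$$
\frac{c\,\pi^{kl}}{\prod d_{ij}}\;\mathbb Ee^{2\ell(\zeta,\xi)}\int_{X>0}\operatorname{etr}(-A_KX)\,dX\int_{Y>0}\operatorname{etr}(-A_JY)(\det Y)^\nu h(Y)\,dY.
$$
Both integrals are positive. Since $\ell$ is a complex linear combination of centred real Gaussians, $\mathbb Ee^{2\ell}=\exp(2\mathbb E\ell^2)\ne0$.

Finally, (3) shows that $(2\sqrt x)^{-1}\log{}_0F_1(n;xB_K)$ tends to $\max_U\sum\beta_i\operatorname{Re}U_{ii}=\sum\beta_i$. This gives (12). ∎

### 3.2. Gamma-Wishart Matrices

For gamma-Wishart matrices, (10) is a finite sum of exponentials times polynomials, and the leading coefficients are explicit.

**Theorem 2.** *Let $V$ be gamma-Wishart with integer $\alpha>n$ and $(\Sigma+\Psi)^{-1}=\operatorname{diag}(a_i)$, where the $a_i$ are distinct. For $K\neq\emptyset$, the function $g_K$ is a polynomial of degree $k(\alpha-k)$, with leading coefficient*
$$
\frac{w_k\Gamma_k(k)}{\Gamma_k(n)}\,(\det\Psi_K)^p\,(\det A_K)^{\alpha+p-k}\prod_{i\in K,\,j\in J}\frac{a_j}{a_j-a_i}.\tag{14}
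$$

*Proof.* Since $f$ is a polynomial, (7) is a polynomial in $x$. Recall that $\varphi$ has degree $p$ in each eigenvalue. In both cases of Lemma 3, therefore, $x^{-kp}\varphi(B\mathcal W_x)$ is bounded by a polynomial in $\rho$ and tends to one and the same function $h(Y)$. Put
$$
\mathcal I=c\,\pi^{kl}\int_{X>0}\operatorname{etr}(-A_KX)\,dX\int_{Y>0}\operatorname{etr}(-A_JY)(\det Y)^\nu h(Y)\,dY.
$$
Case (a) and dominated convergence give
$$
x^{-k(\alpha-k)}g_K(x)\to\mathcal I\Big/\prod d_{ij}.\tag{15}
$$

To evaluate $\mathcal I$, we compute $P(V_K>xI)$ in two ways. First, parametrize this event by matrix (b) of Lemma 3 with $\xi=\zeta^H$. The Jacobian is $\det(xI+X)^l$, and $\zeta$ carries the weight $\operatorname{etr}(-A_J\zeta^H\zeta)$, whose integral is $\pi^{kl}(\det A_J)^{-k}$. Hence
$$
x^{-k(\alpha-k)}e^{a_Kx}P(V_K>xI)\to\mathcal I\,(\det A_J)^{-k}.
$$
Second, by Definition 2, $V_K$ is gamma-Wishart with parameters $(\Sigma_K,\Psi_K)$, and $\Sigma_K+\Psi_K=A_K^{-1}$. Applying (1) and (2) in dimension $k$, the same limit equals
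$$
\frac{(\det\Sigma_K)^p(\det A_K)^\alpha}{\Gamma_k(n)}\cdot w_k\det(\Sigma_K^{-1}\Psi_KA_K)^p\cdot\frac{\Gamma_k(k)}{(\det A_K)^k}.
$$
Solving for $\mathcal I$ and substituting into (15) gives (14). ∎

**Remark 1.** For $k=m=n$ and $\alpha=n+1$, expression (14) reduces to $\det\Psi\,(\det A)^2/m!$. For $m=2$ and $m=3$, this agrees with the leading coefficients in Corollary 3 and Theorem 5 of [6].

## 4. Parameter Recovery from the Maximum Eigenvalue

We now turn to the inverse problem. Write $\widehat F$ for the Laplace transform of $F_{\max}$. The first result covers both models, and allows repeated eigenvalues and coinciding subset sums.

**Theorem 3.** *In either model, let $a_1,\dots,a_m$ be the eigenvalues of $A$. Then $\widehat F$ extends holomorphically to the complement of the points $-a_K$, and*
$$
\sum_s e^{-sy}\operatorname*{Res}_{z=-s}\widehat F(z)=\prod_{i=1}^m\big(1-e^{-a_iy}\big),\tag{16}
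$$
*where $s$ runs over the distinct subset sums. Hence $F_{\max}$ determines $m$, $n$ and the eigenvalues of $A$, with multiplicities.*

*Proof.* Take $A$ diagonal. Keeping $f$ fixed, put $A(w)=A+w\operatorname{diag}(1,\dots,m)$ and
$$
F(x,w)=\frac{\int_{0<W<xI}\operatorname{etr}(-A(w)W)f(W)\,dW}{\int_{W>0}\operatorname{etr}(-A(w)W)f(W)\,dW}.
$$
This is holomorphic in $w$ on a disc about $0$ that does not depend on $x$. So for small $\delta$, $F_{\max}(x)$ is its average over $|w|=\delta$. On that circle the entries $a_i(w)$ are distinct, and Lemma 2 gives
$$
F(x,w)=\sum_K(-1)^ke^{-a_K(w)x}g_K(x,w),
$$
with $g_K(0,w)=1$ and $g_K(\cdot,w)\in\mathcal E$ uniformly in $w$.

Apply (5) and average over $w$. It follows that $\widehat F$ extends holomorphically outside the closed discs of radius $m^2\delta$ about the points $-a_K$. Its integral around the disc at $-s$ is $2\pi i\sum_{K:a_K=s}(-1)^k$. As $\delta$ is arbitrarily small, the extension and (16) follow.

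In the product in (16), the smallest positive exponent is $\min a_i$. Dividing by the corresponding factor and repeating recovers all the $a_i$, and hence $m$. Finally, rescaling $W$ in (1) shows that $F_{\max}(x)/x^{mn}$ has a positive limit as $x\downarrow0$. This determines $n$. ∎

**Remark 2.** The right side of (16) is the c.d.f. of the maximum of independent exponential variables with rates $a_i$. For example, if $m=n=2$, $\Sigma=I$ and $\Upsilon=0$, then $F_{\max}(x)=1-(x^2+2)e^{-x}+e^{-2x}$, and the residues are $1,-2,1$.

### 4.1. Correlated Non-Central Wishart Case

The following is our main result. It allows means of any rank, and assumes nothing about the second set of parameters.

**Theorem 4.** *Let $W$ and $W_*$ be non-central Wishart with parameters $(\Sigma,M)$ and $(\Sigma_*,M_*)$, and with the same maximum eigenvalue distribution. Suppose that $\Sigma^{-1}$ is non-resonant. Then they have the same $m$ and $n$, and each pair can be rotated so that $\Sigma=\Sigma_*$ is diagonal. In these coordinates:*

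1. *each ordered eigenvalue has the same distribution for $W$ as for $W_*$;*
2. *$\det M_K=\det (M_*)_K$ for every $K$;*
3. *if $M$ is rigid, the two pairs are equivalent.*

*Proof.* The first assertion is Theorem 3. The exponents in (10) are distinct, so by (5) the two models have the same functions $g_K$. Part 1 follows from (9).

Suppose that the principal minors of $B$ and $B_*$ differ, and choose a minimal set $K$ at which they do. By symmetry, assume $\det B_K>\det(B_*)_K\ge0$. Expanding in principal minors gives, for $t>0$,
$$
\det(I+tB_K)-\det\big(I+t(B_*)_K\big)=t^k\big(\det B_K-\det(B_*)_K\big)>0.
$$
We now use an integral device familiar from the study of entropies (cf. [15]): for $Z\ge0$,
$$
\operatorname{tr}Z^{1/2}=\frac1{2\pi}\int_0^\infty t^{-3/2}\log\det(I+tZ)\,dt.
$$
It yields $\operatorname{tr}(B_K)^{1/2}>\operatorname{tr}((B_*)_K)^{1/2}$. Since $B_K>0$, (12) says that the growth rate of $g_K$ equals the first of these numbers and is at most the second. This is a contradiction.

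As $B=AMA$ with $A$ diagonal, part 2 follows. Part 3 then follows from Lemma 1, because diagonal conjugation and transposition both fix $\Sigma$. ∎

**Remark 3.** Almost every $\Sigma^{-1}$ is non-resonant. Fix such a $\Sigma$ and a rank $r$, and write $M=GG^H$ in the eigenbasis of $\Sigma$, with $G$ of size $m\times r$. For $r\ge2$, every entry and every $2\times2$ minor of $M$ is a non-zero polynomial in $G$ and $\overline G$. So $M$ is rigid for almost every $G$, and it is always rigid for $r\le1$. Part 3 thus applies to almost every parameter pair of each rank.

For the rank-one means of [6], the condition on $\Sigma$ can be removed.

**Theorem 5.** *Let $W$ and $W_*$ be non-central Wishart, with arbitrary positive definite covariances and means of rank at most one. Their maximum eigenvalues have the same distribution if and only if they have the same $m$ and $n$ and equivalent parameter pairs.*

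*Proof.* Only necessity needs proof. By Theorem 3, we may take $A=A_*$ diagonal. Write $B=bb^H$ and
$$
r(z)=b^H(A-zI)^{-1}b=\sum_i\frac{|b_i|^2}{a_i-z},
$$
and define $r_*$ likewise. The residues of $r$ give the norms of the projections of $b$ onto the eigenspaces of $A$. So it suffices to show that $r=r_*$.

If neither function has a pole, both are zero. Otherwise, let $a$ be the smallest point that is a pole of $r$ or $r_*$. We claim that near $s=a$,
$$
\widehat F(-s)=e^{r(s)}q(s)+(\text{a function meromorphic at }a),\tag{17}
$$
where $q$ is rational, with $q\not\equiv0$ if $a$ is a pole of $r$ and $q\equiv0$ otherwise.

*Step 1: a mixture of central models.* As is usual in rank-one problems (cf. [5]), we write the hypergeometric function as a contour integral:
$$
{}_0F_1(n;v)=\frac{\Gamma(n)}{2\pi i}\oint e^{u+v/u}u^{-n}\,du.
$$
On a fixed large circle, this gives
$$
F_{\max}(x)=\frac{c\,\Gamma(n)}{2\pi i}\oint e^uu^{-n}\int_{0<W<xI}(\det W)^\nu\operatorname{etr}\big(-(A-bb^H/u)W\big)\,dW\,du.\tag{18}
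$$
The characteristic polynomial of $A-bb^H/u$ is $\det(zI-A)\,(1-r(z)/u)$. Its roots $z_1,\dots,z_m$ are of two kinds. Near each pole of $r$ there is one simple *moving* root, which solves $r(z)=u$ and is holomorphic in $u$. The others are *fixed* eigenvalues of $A$.

Evaluate the inner integral by (4). If some fixed roots coincide, pass to the limit in (4). Within each coinciding group, this replaces $\prod(z_j-z_i)^{-1}$ by a constant multiple of $\prod(y_i-y_j)$. Now write $\int_0^x=\int_0^\infty-\int_x^\infty$ in each variable. The inner integral becomes a sum over $K$ of $e^{-z_Kx}$ times a polynomial in $x$.

The term $K$ contributes to $\widehat F(-s)$ a function holomorphic outside a small disc about $\lim_{u\to\infty}z_K$. By the choice of $a$, this limit equals $a$ in only two cases. Either $K$ consists of fixed roots, and then its contribution is rational, or $K$ is the single moving root near $a$. If $a$ is not a pole of $r$, the claim is proved.

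*Step 2: the moving root.* Let $z_1$ be the moving root near $a$. By (4) in dimension $m-1$, its term in the inner integral is
$$
-\frac{\pi^{m-1}}{\prod_{j>1}(z_j-z_1)}\int_x^\infty y^\nu e^{-z_1y}\int_{Y>0}\det(yI-Y)(\det Y)^\nu\operatorname{etr}\big(-\operatorname{diag}(z_2,\dots,z_m)Y\big)\,dY\,dy.
$$
The $Y$-integral is a polynomial of degree $m-1$ in $y$. Its coefficients are symmetric polynomials in $1/z_2,\dots,1/z_m$, and the leading one is $\Gamma_{m-1}(n-1)\prod_{j>1}z_j^{1-n}$.

In (18), change variable to $z=z_1$, so that $u=r(z)$. Symmetric rational functions of $z_2,\dots,z_m$ become rational in $z$. This root therefore contributes
$$
\frac1{2\pi i}\oint e^{r(z)-zx}\sum_{j=0}^{n-1}h_j(z)x^j\,dz
$$
to $F_{\max}(x)$, where the contour is an arbitrarily small circle about $a$. The $h_j$ are rational, $h_{n-1}\not\equiv0$, and the ratios $h_j/h_{n-1}$ are bounded near $a$.

The Laplace transform at $-s$ replaces $x^je^{-zx}$ by $j!\,(z-s)^{-j-1}$. Expanding the circle past $z=s$ leaves a function holomorphic at $s=a$, together with
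$$
-\sum_{j=0}^{n-1}\frac{d^j}{ds^j}\big(e^{r(s)}h_j(s)\big)=e^{r(s)}q(s),\qquad q=-\sum_{j=0}^{n-1}\Big(\frac d{ds}+r'\Big)^jh_j.
$$
Since $r'$ has a double pole at $a$, each application of $d/ds+r'$ lowers the order of vanishing at $a$ by exactly two. The term $j=n-1$ therefore dominates, and $q\not\equiv0$. This proves (17).

*Step 3: comparison.* By (17), the function $e^rq-e^{r_*}q_*$ is meromorphic at $a$. If $r$ and $r_*$ had different residues at $a$, one of the two terms would dominate as $s\uparrow a$, and would grow faster than any power of $1/(a-s)$. So the residues agree.

It follows that $q-e^{r_*-r}q_*$ is meromorphic at $a$, and so is its product with $e^r$. Since $e^r$ has an essential singularity at $a$, this forces $q=e^{r_*-r}q_*$. Thus $e^{r_*-r}$ is rational, so $r_*-r$ has no poles. It vanishes at infinity, and hence $r_*=r$. ∎

**Remark 4.** For $n=m$ and a rank-one mean, $F_{\min}$ depends only on $\operatorname{tr}A$, $\operatorname{tr}(AM)$ and $\operatorname{tr}B$ [6, Theorem 1]. In the same model, Theorem 5 shows that $F_{\max}$ determines all $2m$ parameters.

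### 4.2. Correlated Gamma-Wishart Case

In this model, the principal minors can be read directly from the leading coefficients (14).

**Theorem 6.** *Let $V$ and $V_*$ be gamma-Wishart, each with an integer shape exceeding its degrees of freedom, and with the same maximum eigenvalue distribution. Suppose that $(\Sigma+\Psi)^{-1}$ is non-resonant. Then they have the same $m$, $n$ and $\alpha$, and each pair can be rotated so that $\Sigma+\Psi=\Sigma_*+\Psi_*$ is diagonal. In these coordinates, $\Psi$ and $\Psi_*$ have equal corresponding principal minors. If $\Psi$ is rigid, the two pairs are equivalent.*

*Proof.* As in Theorem 4, the two models have the same $m$, $n$, $A$ and $g_K$. By Theorem 2, the degree of $g_{\{1\}}$ is $\alpha-1$, and (14) then determines each $\det\Psi_K>0$. The last statement follows from Lemma 1 and $\Sigma=A^{-1}-\Psi$. ∎

For $\alpha=n$ the law is central Wishart with covariance $\Sigma+\Psi$, so $\Sigma$ and $\Psi$ cannot be separated. For the next integer shape, Theorem 6 has an exact converse.

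**Corollary 1.** *Consider two gamma-Wishart matrices with the same $n$, with $\alpha=n+1$, and with the same non-resonant diagonal $A$. The following are equivalent:*

1. *their maximum eigenvalues have the same distribution;*
2. *$\Psi$ and $\Psi_*$ have equal corresponding principal minors;*
3. *their eigenvalues have the same joint distribution.*

*For $m=4$ there are inequivalent pairs satisfying these conditions.*

*Proof.* It remains to show that 2 implies 3, and to give the example. Condition 2 implies that $\Sigma=A^{-1}-\Psi$ and $\Sigma_*$ have the same principal minors. For diagonal $D$,
$$
\det(B+D)=\det\big(I+(D-A)\Sigma\big)\big/\det\Sigma,
$$
so $B$ and $B_*$ have the same principal minors as well.

Since $p=1$, $\varphi(BV)$ is a fixed linear combination of the elementary symmetric functions $e_j$ of the eigenvalues of $BV$. Average the density (1) over conjugation of $V$ by diagonal unitary matrices. This leaves the eigenvalue distribution unchanged. By the Cauchy–Binet formula, it replaces $e_j(BV)$ by $\sum_{K:\,k=j}\det B_K\det V_K$. The two averaged densities therefore coincide.

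For the example, take $A=\frac1{64}\operatorname{diag}(1,2,4,8)$ and
$$
\Psi_\pm=\begin{pmatrix}4&i&1&1\\-i&4&1&1\\1&1&4&\pm i\\1&1&\mp i&4\end{pmatrix},\qquad\Sigma_\pm=A^{-1}-\Psi_\pm.
$$
Since $I\le\Psi_\pm\le7I$, all four matrices are positive definite. Principal submatrices containing both indices 3 and 4 are related by exchanging those indices, and the others are identical. So condition 2 holds.

An equivalence must fix $A$, so its unitary matrix is diagonal. It therefore either preserves or conjugates the pair $(\Psi_{12}\Psi_{23}\Psi_{31},\ \Psi_{13}\Psi_{34}\Psi_{41})$. This pair is $(i,i)$ for $\Psi_+$ and $(i,-i)$ for $\Psi_-$, so no equivalence exists. ∎

## 5. Conclusions

Up to rotation and transposition, the maximum eigenvalue distribution identifies almost every complex correlated non-central Wishart law, and almost every gamma-Wishart law with integer $\alpha>n$. Among non-central laws with means of rank at most one there are no exceptions, whereas the gamma-Wishart class has some.

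We have not determined whether exceptions exist for non-central matrices of higher rank when $\Sigma^{-1}$ is resonant or $M$ is not rigid. Real matrices and non-integer shapes are also not covered. Finally, our results concern exact distributions. The reconstruction uses exponentially small terms of the c.d.f., and its stability under sampling error remains open.

## Appendix A. Proof of Lemma 1

The minors of orders one and two show that $M$ and $M_*$ have the same diagonal, and that $|M_{ij}|=|(M_*)_{ij}|$. If $\operatorname{rank}M\le1$, then $M_*\ge0$ also has rank at most one, and the claim is immediate. If $m\le3$ and $M$ is reducible, there is at most one non-zero entry above the diagonal, and its phase can be changed by a diagonal conjugation.

In the remaining cases we use the following theorem [10, 18] (see also [4]). *Let $M$ be irreducible, and suppose that for no $K$ with $k,l\ge2$ do both off-diagonal blocks have rank at most one. Then every matrix with the same principal minors equals $DMD^{-1}$ or $DM^TD^{-1}$ for an invertible diagonal $D$.*

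Comparing moduli gives $|D_{ii}|=|D_{jj}|$ whenever $M_{ij}\ne0$. By irreducibility, $D$ is a scalar multiple of a unitary matrix. ∎

## Appendix B. Proof of Lemma 2

We first treat polynomial $f$, using $\operatorname{etr}(EW)$ as a generating function. Let $E$ be a small complex matrix, and let $z_i$ be the eigenvalue of $A-E$ near $a_i$. Define
$$
\tau_K(x,E)=\pi^{m(m-1)/2}\int_{\substack{y_i>x,\ i\in K\\ y_j>0,\ j\in J}}e^{-\sum z_iy_i}\prod_{i<j}\frac{y_i-y_j}{z_j-z_i}\,dy.
$$
By (4), the left side of (8) with $f(W)=\operatorname{etr}(EW)$ equals $\sum_K(-t)^k\tau_K(x,E)$. Also by (4),
$$
\tau_K(0,E)=\int_{W>0}\operatorname{etr}(-(A-E)W)\,dW\quad\text{for every }K.
$$
The powers $(\operatorname{tr}EW)^N$ span all polynomials in $W$. It is therefore enough to prove the following: the part of $\tau_K(x,E)$ of degree $N$ in $E$ equals $e^{-a_Kx}T_K(x)$ for $f(W)=(\operatorname{tr}EW)^N/N!$.

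For a block matrix $P$ and a $k\times l$ matrix $Z$, put
$$
P^Z=\begin{pmatrix}I&Z\\0&I\end{pmatrix}P\begin{pmatrix}I&-Z\\0&I\end{pmatrix}
=\begin{pmatrix}P_{11}+ZP_{21}&P_{12}+ZP_{22}-P_{11}Z-ZP_{21}Z\\P_{21}&P_{22}-P_{21}Z\end{pmatrix}.
$$
Only monomials of equal degree in $\zeta$ and $\overline\zeta$ have non-zero mean. So for polynomial $f$, the value of (7) does not depend on $\varepsilon$, and we take $\varepsilon=1$. By (6),
$$
\operatorname{tr}\big(E\,\mathcal W(X,Y)\big)=h(\zeta)+\sum_{i,j}G_{ij}(\zeta)\overline{\zeta_{ij}},
$$
where
$$
h(Z)=\operatorname{tr}(E^Z_{11}X)+\operatorname{tr}(E^Z_{22}Y),\qquad G_{ij}(Z)=(E^Z_{12})_{ij}/d_{ij}.
$$
Both $h$ and $G$ are linear in $E$. For multi-indices $\gamma,\gamma'$ we have $\mathbb E\,\zeta^\gamma\overline\zeta^{\gamma'}=\gamma!\,\mathbf 1\{\gamma=\gamma'\}$. Hence $\mathbb E(\operatorname{tr}E\mathcal W)^N/N!$ is the part of degree $N$ in $E$ of the left side of
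$$
\sum_\gamma[Z^\gamma]\big(e^{h(Z)}G(Z)^\gamma\big)=\frac{e^{h(Z_0)}}{\det(I-G'(Z_0))}.\tag{B.1}
$$
Here $[Z^\gamma]$ extracts a Taylor coefficient. Identity (B.1) is the Lagrange–Good formula [9]. It holds, with uniform convergence, when the holomorphic map $G$ is sufficiently small on the closed unit polydisc, and $Z_0$ is then the unique solution of $Z=G(Z)$ there. In our case $Z_0$ is holomorphic in $E$, vanishes at $E=0$, and does not depend on $X$ or $Y$.

Since $(A^Z_{12})_{ij}=d_{ij}Z_{ij}$, the equation $Z=G(Z)$ says that $(A-E)^Z_{12}=0$. So $(A-E)^{Z_0}$ is block triangular. Its diagonal blocks $P_1,P_2$ are close to $A_K,A_J$, and have eigenvalues $(z_i)_{i\in K}$ and $(z_j)_{j\in J}$. The derivative of $Z\mapsto(A-E)^Z_{12}$ at $Z_0$ is $H\mapsto HP_2-P_1H$. Therefore
$$
\det(I-G'(Z_0))=\prod_{i\in K,\,j\in J}\frac{z_j-z_i}{d_{ij}},
$$
and
$$
\operatorname{etr}(-A_KX)\operatorname{etr}(-A_JY)\,e^{h(Z_0)}=\operatorname{etr}(-P_1X)\operatorname{etr}(-P_2Y).
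$$

Substitute the right side of (B.1) for $\mathbb Ef(\mathcal W)$ in $e^{-a_Kx}T_K(x)$, and rename $xI+X$ as $X$. The result is
$$
\frac{\pi^{kl}}{\prod_{i\in K,\,j\in J}(z_j-z_i)}\int_{X>xI}\int_{Y>0}R(X,Y)\operatorname{etr}(-P_1X)\operatorname{etr}(-P_2Y)\,dY\,dX.
$$
By (4) in dimensions $k$ and $l$, this equals $\tau_K(x,E)$. The integrand is holomorphic in $E$ and has an integrable majorant for small $E$. Homogeneous parts may thus be taken under the integral sign, which proves both identities for polynomials.

Now let $f$ be admissible and $x\in\mathbb C$, and define $\rho$ as in Lemma 3. For fixed $\varepsilon$ and bounded $x$, (6) gives $\|\mathcal W(xI+X,Y)\|\le C(1+\rho^3)$. Hence $\sum_N|f_N(\mathcal W)|\le Ce^{C\rho^{3/2}}$, while the weight in (7) is $O(e^{-\delta\rho^2})$ for some $\delta>0$. The integrals over $W>0$ are likewise dominated.

We may therefore sum the polynomial identities over $N$. It also follows that $T_K$ is entire in $x$, continuous in $(a,x)$, and independent of $\varepsilon$. Finally, the choice $\varepsilon=(1+|x|)^{-1/2}$ gives $\|\mathcal W\|\le C(1+|x|+\rho^3)$ for all $x$. Thus $|T_K(x)|\le Ce^{C\sqrt{|x|}}$. All the constants are locally uniform in $a$. ∎

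## Appendix C. Proof of Lemma 3

We factor $\mathcal W_x=L_1L_2$. In case (a), take
$$
L_1=\begin{pmatrix}D-\zeta\xi D^{-1}&-x^{-1/2}\zeta Y^{1/2}\\x^{1/2}\xi D^{-1}&Y^{1/2}\end{pmatrix},\qquad
L_2=\begin{pmatrix}D&x^{-1/2}D\zeta\\0&Y^{1/2}\end{pmatrix}.
$$
In case (b), take
$$
L_1=\begin{pmatrix}D&0\\\xi&Y^{1/2}\end{pmatrix},\qquad L_2=\begin{pmatrix}D&\zeta\\0&Y^{1/2}\end{pmatrix}.
$$
Let $\Pi=I_k\oplus0$. We have $\|D-\sqrt xI\|\le\rho$ and $\|D^{-1}\|\le x^{-1/2}$. So in both cases $\|L_j-\sqrt x\,\Pi\|\le C(\rho+\rho^2/\sqrt x)$, and as $x\to\infty$,
$$
L_1-\sqrt x\,\Pi\to\Lambda_1=\begin{pmatrix}0&0\\\xi&Y^{1/2}\end{pmatrix},\qquad
L_2-\sqrt x\,\Pi\to\Lambda_2=\begin{pmatrix}0&\zeta\\0&Y^{1/2}\end{pmatrix}.
$$

Consider
$$
H_x=\begin{pmatrix}0&B^{1/2}L_1\\L_2B^{1/2}&0\end{pmatrix}=\sqrt x\,H+E_x,\qquad H=\begin{pmatrix}0&B^{1/2}\Pi\\\Pi B^{1/2}&0\end{pmatrix}.
$$
The eigenvalues of $H_x$ are $\pm s_i$, where the $s_i^2$ are the eigenvalues of $B\mathcal W_x$. Label them so that $\operatorname{Re}s_1\ge\dots\ge\operatorname{Re}s_m\ge0$. The matrix $H$ is Hermitian, with eigenvalues $\pm\beta_i$.

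Kahan's inequality [16] states that if a Hermitian matrix is perturbed by an arbitrary $E$, and the two spectra are ordered by real part, then the Euclidean distance between them is at most $\sqrt2\|E\|_F$. This gives the stated bound on $t_i=s_i-\sqrt x\beta_i$.

Now let $B_K>0$ and $E_\infty=\lim E_x$. By first-order perturbation theory [17, Ch. II], for each eigenvalue $\beta$ of $H$, the eigenvalues of $H_x$ near $\sqrt x\beta$ are $\sqrt x\beta+\theta+o(1)$. Here $\theta$ runs over the eigenvalues of the compression of $E_\infty$ to the $\beta$-eigenspace of $H$. On vectors $(u,v),(u',v')\in\mathbb C^m\oplus\mathbb C^m$, the sesquilinear form of $E_\infty$ is
$$
u'^HB^{1/2}\Lambda_1v+v'^H\Lambda_2B^{1/2}u.
$$

On the range of $H$, the vectors $v,v'$ are supported on $K$. There the form is linear in $(\zeta,\xi)$ and does not involve $Y$. Its trace over the positive eigenspaces of $H$ gives limit 1.

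On the kernel of $H$, the vectors $v,v'$ are supported on $J$, because $B_K>0$. There the form is Hermitian and involves only $B$ and $Y$. Its eigenvalues are real, and they are the limits of the numbers $\pm t_i$, $i>k$. This gives limit 2. ∎
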